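# The Energy Cost of Distributional Robustness

Claude

*Autonomous unpublished manuscript*

*An Entropy Law and Optimal Wasserstein Radii under Matched Uncertainty*

**Abstract.** Adaptive feedback can confine the law of an uncertain stochastic system to a Wasserstein ambiguity set around a nominal law. We determine how small this set can be made by any causal controller, and at what cost. We consider nonlinear Itô systems on a finite horizon, with a drift that is Lipschitz together with its gradient, additive nominal noise covering the input channels, and matched uncertainty. For time-dependent disturbances in a Sobolev ball, the least control energy, in noise units, that certifies radius $\varepsilon$ on path space is asymptotic to twice the $\varepsilon$-entropy of the uncontrolled ambiguity set. For unknown drifts that are Lipschitz in the state and $\frac12$-Hölder in time, the optimal path-space radius with energy $E$ and a zero-order hold of period $h$ is of order $E^{-3/2}+h^{9/10}$. For the time-averaged tube of marginal laws it is of order $E^{-3/2}+h^{6/5}$, provided the initial law has finite Fisher information. If the diffusion is also uncertain, the optimal path-space radius is of order $E^{-1/2}+h^{1/2}$. The lower bounds cover nonlinear, randomized and learning controllers, and they are attained by linear filters with injected noise.

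## 1 Introduction

A planner or a learned policy is usually validated against the distribution of trajectories of a nominal model. Errors in the model shift that distribution. Gahlawat, Karumanchi and Hovakimyan [1] showed that an $\mathcal L_1$ adaptive controller, which observes a single sample path, can keep the true law within a known Wasserstein distance of the nominal law. The radius of the ambiguity set thereby becomes a design variable. It is then natural to ask which radii feedback can achieve, and whether a more elaborate adaptation law would do better.

We answer these questions for matched uncertainty and additive nominal noise. Without control, the possible laws of the trajectory form a set in Wasserstein space. Let $H(\varepsilon)$ be the logarithm of the number of $\varepsilon$-balls needed to cover it. For Sobolev classes of disturbances, the least energy with which feedback can move the whole set into the $\varepsilon$-ball around the nominal law satisfies
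$$E(\varepsilon)\sim 2H(\varepsilon),\qquad \varepsilon\downarrow0 .$$

The reason is as follows. A small drift cannot be identified from one path. A controller can only remove it together with the noise in the same frequency band, and must then supply new noise. Causality puts a logarithmic price on the attenuation at each frequency, and these prices add up to the entropy.

### 1.1 Prior art

***(i) Distributional certificates.*** The $\mathcal L_1$-DRAC law of [1] is built on the architecture of [2]. Its certificate has since been used for planning [3] and covariance steering [4]. The design conditions in [1] involve the square roots of the inverse bandwidth and of the sampling period. For every tuning, the certified radius is at least $\Delta_p/\sqrt\lambda$, where $\Delta_p$ bounds the nominal diffusion and $\lambda$ is the contraction rate. No converse is given. The model in [1] is broader than ours: it allows state-dependent nominal diffusion and some unmatched uncertainty.

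***(ii) Bode-type limits.*** The sensitivity integral is due to Bode [5]; see also [6]. Information-theoretic versions for nonlinear loops appear in [7, 8]. Our Lemma 4.1 applies Bode's argument to the response of the *mean* of a nonlinear loop. Linearization and time averaging were used in [9, 10] to compare general compensators with linear time-invariant ones. The identity at the end of our proof resembles the fluctuation–response equality of Harada and Sasa [11].

***(iii) Feedback, entropy and energy.*** Measuring plant uncertainty by $\varepsilon$-entropy goes back to Zames [12], and our law is reminiscent of Landauer's erasure principle [13]. Xie and Guo [14] determined how much Lipschitz uncertainty discrete-time feedback can stabilize. For known dynamics, the energy needed to steer a law is studied in [15], and the information rate needed to maintain one in [16]. We know of no earlier minimax characterization of the Wasserstein radius that feedback can attain.

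***(iv) Probabilistic tools.*** Our start-up stage is a noncanonical representation of Brownian motion, a construction due to Lévy and developed in [17, 18]. Completing a filter $S$ by noise of spectrum $1-|S|^2$ is the power-complementary construction of signal processing. Proposition 4.3 uses an Assouad hypercube and is related to bias–variance lower bounds [19]. We take the entropy of ellipsoids from [20].

### 1.2 Contributions

Under Assumption 1 below, we prove the following.

***(i)*** A **Bode inequality for laws** holds for every causal input of finite energy, on a finite horizon (Lemma 4.1).

***(ii)*** For time-dependent disturbances in a Sobolev ball, **the least energy on path space is asymptotic to twice the entropy** (Theorem 4.9). Certifying only the marginal laws saves at most a fifth of this energy.

***(iii)*** For state-dependent uncertainty we obtain **matching upper and lower bounds** in the energy $E$ and the hold period $h$ (Theorem 4.10).

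| Uncertainty | Certificate | Optimal order |
|---|---|---|
| Drift, Lipschitz in $x$ and $\frac12$-Hölder in $t$ | path | $E^{-3/2}+h^{9/10}$ |
| The same, initial law of finite Fisher information | tube | $E^{-3/2}+h^{6/5}$ |
| Time-invariant Lipschitz drift, noise of rank $\ge3$ | path | $E^{-3/2}+h^{9/10}$ |
| Drift and diffusion | path | $E^{-1/2}+h^{1/2}$ |

The third row shows that learning a fixed unknown function cannot improve on the order achieved by a linear filter.

### 1.3 Article Organization

Section 2 states the problem and Section 3 defines two controllers. Section 4 proves the lower bounds, analyzes the controllers, and states the main theorems. Section 5 concludes. Appendix A contains three technical lemmas.

### 1.4 Notation

The horizon $T$ is fixed. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the norm of $L^2(0,T)$, and $\|\xi\|_{L_2}=(\mathbb E|\xi|^2)^{1/2}$. Set $(\mathcal Ix)_t=\int_0^tx_s\,ds$. Logarithms are natural, and $\mathbf e_j$ is the $j$th coordinate vector.

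Let $\mathsf W_2$ be the quadratic Wasserstein distance on $\mathbb R^n$. We apply distances to random elements through their laws, and define
$$\mathsf W_{\rm path}(X,X')^2=\inf_{\text{couplings}}\mathbb E\|X-X'\|^2,\qquad \mathsf W_{\rm tube}(X,X')^2=\int_0^T\mathsf W_2(X_t,X'_t)^2dt .$$
Then $\mathsf W_{\rm tube}\le\mathsf W_{\rm path}$. Constants $C,c>0$ may depend on $T$, the known data, the uncertainty class and fixed test functions. They never depend on the controller, the member of the class, or $\varepsilon,E,h,\omega,\tau$.

## 2 Systems, Assumptions, and Problem Statement

### 2.1 The Systems

**Definition 1 (Processes).** Let $\bar W=(W,V)$ be a standard Brownian motion with $W_t\in\mathbb R^m$. The *true* process is
$$dX_t=f(t,X_t)dt+G(U_tdt+dY_t)+K\,dV_t,\qquad dY_t=\Lambda(t,X_t)dt+dW_t+\Sigma(t,X_t)d\bar W_t, \tag{1}$$
with $X_t\in\mathbb R^n$ and $Y_0=0$. The *nominal* process is
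$$dX^\star_t=f(t,X_t^\star)dt+G\,dW_t+K\,dV_t .$$
Both have initial law $\xi_0$. The data $f,G,K,\xi_0$ are known, and the uncertainty $(\Lambda,\Sigma)$ is not.

**Definition 2 (Controllers).** A *controller* gives $U_t$ as a nonanticipative measurable functional of $X$, $Y$ and a random seed. The seed is available at time $0$ and is independent of $(X_0,\bar W)$.

The controller has *hold period* $h>0$, where $T/h\in\mathbb N$, if on each interval $[kh,(k+1)h)$ the input is a constant $U_k$ determined at time $kh$. The value $h=0$ means that no hold is imposed.

### 2.2 Assumptions

**Assumption 1.** The maps $f$ and $\nabla_xf$ are Lipschitz on $[0,T]\times\mathbb R^n$, and $\xi_0$ has a finite second moment. The matrices $G,K$ are constant, and there is a matrix $\Pi$ with $\Pi G=I_m$ and $\Pi K=0$.

After rotating the input, we may assume $G^\top G=\operatorname{diag}(g_1^2,\dots,g_m^2)$ with $g_j>0$. Put
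$$Z_t:=\Pi\big(X_t-X_0-\mathcal If(\cdot,X)_t\big)=Y_t+(\mathcal IU)_t. \tag{2}$$
Thus $Y$ can be computed from the state and the past input.

**Remark 2.1.** Any constant input matrix $g$ and diffusion matrix $p$ with $\operatorname{Im}g\subset\operatorname{Im}p$ fit this form. Let the columns of $M$ be an orthonormal basis of $\operatorname{Im}(p^+g)$. Take $G=pM$, $K=p(I-MM^\top)$ and $\Pi=M^\top p^+$. The physical input $u$ then satisfies $|U|=|p^+gu|$, so $U$ is measured in noise units.

**Assumption 2** (used only where stated). The law $\xi_0$ has finite Fisher information.

**Definition 3 (Uncertainty classes).** Fix $L>0$.

- $\mathcal S_\beta$, for an integer $\beta\ge1$: $\Sigma=0$ and $\Lambda\in H^\beta(0,T;\mathbb R^m)$ depends only on time, with $\|\Lambda^{(\beta)}\|\le L$ and $|\Lambda^{(i)}(0)|\le L$ for $i<\beta$.
- $\mathcal L$: $\Sigma=0$, $|\Lambda(t,0)|\le L$, and $|\Lambda(t,x)-\Lambda(s,y)|\le L(|t-s|^{1/2}+|x-y|)$.
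- $\mathcal L_0$: the time-invariant members of $\mathcal L$.
- $\mathcal D$: $\Lambda$ is as in $\mathcal L$, and $\Sigma$ is continuous with $|\Sigma(t,x)|\le L(1+|x|)$.

Up to the value of $L$, the matched drifts of [1] form a class between $\mathcal L_0$ and $\mathcal L$.

### 2.3 Problem Statement

The *energy* of a weak solution of the closed loop is $\mathcal E=\mathbb E\|U\|^2$. A controller is *admissible* for a class $\mathcal C$ if the closed loop has a weak solution for every member of $\mathcal C$, and all such solutions have finite energy.

The energy, path radius and tube radius of a controller are the suprema of $\mathcal E$, $\mathsf W_{\rm path}(X,X^\star)$ and $\mathsf W_{\rm tube}(X,X^\star)$ over all members and all solutions. For $*\in\{\rm path,tube\}$, we seek two infima over admissible controllers.

***Problem 1.*** The least energy $E_*(\mathcal C;\varepsilon)$ with radius at most $\varepsilon$ and no hold.

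***Problem 2.*** The least radius $\rho_*(\mathcal C;E,h)$ with energy at most $E$ and hold period $h$.

The tubes of [1] are uniform in time and have Wasserstein order at least $2$. Our tube lower bounds therefore apply to them, after division by $\sqrt T$.

## 3 Noise-Preserving Control: Design

### 3.1 Architecture and Definition

By (1) and (2),
$$X=X_0+\mathcal If(\cdot,X)+GZ+KV. \tag{3}$$
So $X$ has the nominal law whenever $Z$ is a Brownian motion independent of $(X_0,V)$. Both controllers pass $Y$ through a high-pass filter and replace the noise that the filter removes. All auxiliary Gaussian processes below are mutually independent, have independent coordinates, and come from the seed.

**Controller A (no hold).** The parameters are $\beta$, $\delta>0$ and $\omega_1,\dots,\omega_m\ge1$. Put $\gamma=\beta+1$ and $\tilde t=t+\delta$.

*Start-up stage.* Extend $Y$ to $[-\delta,0]$ by Brownian increments, and call the result $Y^{(0)}$. For $0\le i<\beta$, let
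$$dY^{(i+1)}_t=dY^{(i)}_t-\frac{2i+1}{\tilde t^{\,i+1}}\Big(\int_{-\delta}^t\tilde s^{\,i}\,dY^{(i)}_s\Big)dt. \tag{4}$$

*Filter stage.* Define
$$s_j(\nu)=\Big(1\wedge\frac{|\nu|}{\omega_j}\Big)^{\gamma}\Big(1\wedge\frac{|\nu|}{\sqrt{\omega_j}}\Big),\qquad S_j(z)=\exp\Big(\frac1\pi\int_{\mathbb R}\frac{\log s_j(\nu)}{z-i\nu}\,d\nu\Big).$$
In the right half-plane, $S_j$ is the outer function with boundary modulus $s_j$, and $|S_j|\le1$. It is analytic off $[-i\omega_j,i\omega_j]$, and at infinity
$$S_j(z)=1-\kappa_j/z+O(z^{-2}),\qquad \kappa_j=\tfrac2\pi\big(\gamma\omega_j+\sqrt{\omega_j}\big). \tag{5}$$
Hence $1-S_j$ is the Laplace transform of a smooth real function $c_j\in L^2(0,\infty)$.

Let $\widetilde Y$ have the increments of $Y^{(\beta)}$ on $[0,T]$ and new Brownian increments on $(-\infty,0]$. Let $N^j$ be centered stationary Gaussian with covariance $\frac1{2\pi}\int(1-s_j^2)e^{i\nu t}d\nu$. The input $U=\frac d{dt}(Z-Y)$ is defined by
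$$dZ^j_t=d\widetilde Y^j_t-\Big(\int_{-\infty}^tc_j(t-s)\,d\widetilde Y^j_s\Big)dt+N^j_t\,dt. \tag{6}$$

**Controller B (hold period $h$).** The parameter is $\omega\in[1,1/h]$. Let $q$ be the unit delay, and put
$$\eta=\omega h,\qquad \alpha=\frac1{1+\eta},\qquad Q=1+\eta(1-q),\qquad S_0=\alpha\Big(\frac{1-q}{1-\alpha q}\Big)^2,\qquad S=QS_0 .$$
The series $S$ has constant term $1$. On the unit circle $|1-\alpha q|^2=(1-\alpha)^2+\alpha|1-q|^2$, so $|S_0|\le1$.

For $k\ge0$, let $y_k$ and $w_k$ be the increments of $Y$ and $W$ over $[kh,(k+1)h]$. For $k<0$, let $y_k=w_k$ be independent $\mathcal N(0,hI)$ variables. Let $(N_k)$ be centered stationary Gaussian with spectral density $h(1-|S_0|^2)$. Then
$$b:=S_0w+N$$
is an i.i.d. $\mathcal N(0,hI)$ sequence, and $b_{-1}$ is a function of the seed. The input is
$$hU_k=((S-1)y)_k+(QN)_k+\eta\,b_{-1}\mathbf 1_{k=0}. \tag{7}$$
It uses only measurements made up to time $kh$.

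### 3.2 Parameters

For a target radius $\varepsilon$, Controller A uses
$$\omega_j=(g_jL/\varepsilon)^{1/\gamma},\qquad\delta=\varepsilon^4. \tag{8}$$
For an energy budget $E$, Controller B uses $\omega=cE\wedge h^{-a}$. We take $a=3/5$ for the path radius over $\mathcal L$, $a=4/5$ for the tube radius over $\mathcal L$, and $a=1$ for $\mathcal D$.

## 4 Noise-Preserving Control: Analysis

### 4.1 Performance Analysis: Arbitrary Feedback

Fix a coordinate $j$ and a real window $\chi\in C_c^\infty(0,T)$ with $\|\chi\|=1$. Set
$$e_\nu(t)=\chi(t)e^{-i\nu t},\qquad \hat u(\nu)=\int_0^Te_\nu U^jdt,\qquad \hat w(\nu)=\int_0^Te_\nu\,dW^j .$$
Define the *mean sensitivity* $\mathsf S$ and the *closed-loop spectrum* $\Phi$ by
$$\mathsf S(\nu)=1+\mathbb E\big[\hat u(\nu)\overline{\hat w(\nu)}\big],\qquad\Phi(\nu)=\mathbb E|\hat u(\nu)+\hat w(\nu)|^2 .$$

**Lemma 4.1 (Bode inequality for laws).** Let $U$ be progressively measurable in a filtration in which $W$ is a Brownian motion, and suppose $\mathbb E\|U\|^2<\infty$. Then $|\mathsf S|^2\le\Phi$, and
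$$\mathbb E\|\chi U^j\|^2\ \ge\ \frac1{2\pi}\int_{\mathbb R}\big(\Phi-1-\log|\mathsf S|^2\big)\,d\nu. \tag{9}$$
The integrand is even and nonnegative.

*Proof.* We have $\mathbb E|\hat w|^2=1$ and $\mathsf S=\mathbb E[(\hat u+\hat w)\overline{\hat w}]$. Hence $|\mathsf S|^2\le\Phi$, and the integrand is nonnegative. It is even because all signals are real.

Let $A(t,\cdot)\in L^2(0,T)$ represent the functional $\varphi\mapsto\mathbb E[U^j_t\int\varphi\,dW^j]$. Then $\|A(t,\cdot)\|^2\le\mathbb E|U_t^j|^2$, and causality gives $A(t,s)=0$ for $s>t$. Thus $\mathsf S(\nu)=1+F(i\nu)$, where
$$F(z)=\int_0^Ta(r)e^{-zr}dr,\qquad a(r)=\int_r^T\chi(t)\chi(t-r)A(t,t-r)\,dt,\qquad a\in L^2(0,T).$$

The function $p=\log|1+F|-\operatorname{Re}F$ is subharmonic and satisfies $p\le|F|^2/2$. So it is bounded above in the closed right half-plane, and $p^+$ is integrable on the imaginary axis. For $x>0$, Poisson's inequality gives
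$$\pi x\,p(x)\le\int_{\mathbb R}\frac{x^2}{x^2+\nu^2}\,p(i\nu)\,d\nu .$$
Since $a\in L^2$, we have $\sqrt x\,F(x)\to0$ as $x\to\infty$. Hence $x\,p(x)=O(xF(x)^2)\to0$. Monotone convergence, applied to $p^+$ and $p^-$, yields $\int p(i\nu)\,d\nu\ge0$.

Finally,
$$\mathbb E|\hat u|^2=\Phi-1-2\operatorname{Re}F(i\nu)=\Phi-1-\log|\mathsf S|^2+2p(i\nu).$$
Integrate in $\nu$ and apply Plancherel's theorem. ∎

A small Wasserstein radius constrains both $\mathsf S$ and $\Phi$. For $\Phi$ we use the following functional, in which $\Pi_j$ is the $j$th row of $\Pi$:
$$\Xi_\nu(x)=-\int_0^T\Pi_j\big(\dot e_\nu x_t+e_\nu f(t,x_t)\big)dt. \tag{10}$$
It is $C(1+|\nu|)$-Lipschitz on $L^2(0,T)$. By (2), $\Xi_\nu(X)=\int e_\nu\,dZ^j$, while $\|\Xi_\nu(X^\star)\|_{L_2}=1$.

**Proposition 4.2 (Time-dependent drifts).** Let $\beta,\ell>0$ be real, and put $\gamma=\beta+1$ and $\omega=(g_j\ell/\varepsilon)^{1/\gamma}$. Suppose that $\mathcal C$ contains, with $\Sigma=0$, the zero drift and the drifts
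$$\pm\Lambda^{\rm c}=\pm a_\nu\chi(t)\cos(\nu t)\mathbf e_j,\qquad\pm\Lambda^{\rm s}=\pm a_\nu\chi(t)\sin(\nu t)\mathbf e_j$$
for all large $\nu$, where $a_\nu\sim\sqrt2\,\ell\nu^{-\beta}$. Consider admissible controllers with tube radius at most $\varepsilon$. As $\varepsilon\downarrow0$, their solutions with zero uncertainty satisfy
$$\mathbb E\|\chi U^j\|^2\ge\Big(\frac{4\gamma^2}{2\gamma+1}-o(1)\Big)\frac\omega\pi .$$
If the path radius is at most $\varepsilon$, the constant $4\gamma^2/(2\gamma+1)$ improves to $2\gamma$.

*Proof.* Fix a solution with zero uncertainty, so that $Y=W$. For deterministic $\Lambda$, write $W(\Lambda)=\int\Lambda\cdot dW$ and $M_\Lambda=\exp(W(\Lambda)-\|\Lambda\|^2/2)$. By Girsanov's theorem, the same processes form a solution for $\Lambda$ under the measure $M_\Lambda\,d\mathbb P$.

Define $\Delta_\Lambda\xi=\frac12\mathbb E[(M_\Lambda-M_{-\Lambda})\xi]$ and $\Delta=\Delta_{\Lambda^{\rm c}}+i\Delta_{\Lambda^{\rm s}}$. The tube bound gives $\|\Delta X\|\le\sqrt2\,\varepsilon$ and $\|\Delta f(\cdot,X)\|\le C\varepsilon$. Since $\Lambda^{\rm c}+i\Lambda^{\rm s}=a_\nu\bar e_\nu\mathbf e_j$, equation (1) gives
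$$\tfrac d{dt}\Delta X=\Delta f(\cdot,X)+G(\Delta U+a_\nu\bar e_\nu\mathbf e_j).$$
Take the component along the unit vector $G\mathbf e_j/g_j$, multiply by $e_\nu$, and integrate by parts. This gives
$$g_j\,|\Delta\hat u+a_\nu|\le\sqrt2\,(\nu+C)\varepsilon .$$

For $\|\Lambda\|\le1$, a Gaussian computation gives
$$\mathbb E\big|\tfrac12(M_\Lambda-M_{-\Lambda})-W(\Lambda)\big|^2=\sinh\|\Lambda\|^2-\|\Lambda\|^2\le\|\Lambda\|^6 .$$
Hence $|\Delta\hat u-a_\nu(\mathsf S-1)|\le2a_\nu^3\|\hat u\|_{L_2}$, and so
$$|\mathsf S(\nu)|\le\frac{\sqrt2\,(\nu+C)\varepsilon}{g_ja_\nu}+2a_\nu^2\|\hat u(\nu)\|_{L_2}. \tag{11}$$

It suffices to consider a sequence $\varepsilon\to0$ along which $\omega^{-1}\mathbb E\|\chi U^j\|^2$ has a finite limit. Put $\nu=\omega y$ with $0<y<1$. The first term in (11) tends to $y^\gamma$. By Plancherel's theorem, $\int\mathbb E|\hat u(\omega y)|^2dy$ is bounded. Since $\beta>0$, the second term tends to $0$ for almost every $y$ along a subsequence. Thus $\limsup|\mathsf S(\omega y)|\le y^\gamma$ almost everywhere.

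Using $\Phi\ge|\mathsf S|^2$, inequality (9) and Fatou's lemma give
$$\lim\frac\pi\omega\,\mathbb E\|\chi U^j\|^2\ge\int_0^1\big(y^{2\gamma}-1-2\gamma\log y\big)dy=\frac{4\gamma^2}{2\gamma+1}.$$

If the path radius is at most $\varepsilon$, then (10) gives $|\sqrt{\Phi(\omega y)}-1|\le C(1+\omega)\varepsilon$. This tends to $0$ because $\gamma>1$. The integral is then replaced by $\int_0^1(-2\gamma\log y)\,dy=2\gamma$. ∎

A time-invariant drift could in principle be learned. The next result shows that the path does not revisit its past often enough for this to help.

**Proposition 4.3 (Time-invariant drifts).** Suppose $\operatorname{rank}[G\ K]\ge3$. Let an admissible controller for $\mathcal L_0$ have path radius at most $\varepsilon$, with $\varepsilon$ small. Then some $\Lambda\in\mathcal L_0$ with $\sup|\Lambda|\le C\varepsilon^{1/3}$ has a solution with $\mathcal E\ge c\,\varepsilon^{-2/3}$.

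*Proof.* *Step 1: a random drift.* Let $r^3=M\varepsilon$, where $M$ is a large constant chosen below. Fix a small nonzero $\psi\in C_c^\infty((0,1)^n)$. For signs $\theta=(\theta_k)_{k\in\mathbb Z^n}$, put
$$\psi_k(x)=r^2\psi\Big(\frac{x-x_0}r-k\Big),\qquad\phi_k=G^\top\nabla\psi_k,\qquad\Psi_\theta=\sum_k\theta_k\psi_k,\qquad\Lambda_\theta=\sum_k\theta_k\phi_k .$$
Then $\Lambda_\theta\in\mathcal L_0$ and $|\Lambda_\theta|\le Cr$.

The function $\Gamma=|\Lambda_\theta|^2$ does not depend on $\theta$. It is periodic and $Cr$-Lipschitz, and its mean is a positive multiple of $r^2$. Let $\varsigma(t)=1-t/T$. By averaging over the shift, we can choose $x_0$ so that $\mathbb E\int\varsigma\,\Gamma(X^\star_t)\,dt\ge c_0r^2$.

Take a solution for $\Lambda=0$, with filtration $(\mathcal F_t)$. Adjoin independent fair signs, and change the measure by the density $\exp(\int\Lambda_\theta\cdot dY-\frac12\int\Gamma\,dt)$. Expectations now refer to the new measure.

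The signs remain fair and independent of $X_0$, and given $\theta$ we have a solution for $\Lambda_\theta$. The density factorizes over $k$, so
$$\hat\theta_k(t):=\mathbb E[\theta_k\mid\mathcal F_t]=\tanh\int_0^t\phi_k(X_s)\cdot dY_s .$$

*Step 2: the input must correlate with the drift.* Let $\mathcal A_t$ be the nominal generator, and put $F_\theta(x)=\int_0^T(\dot\varsigma\,\Psi_\theta+\varsigma\,\mathcal A_t\Psi_\theta)(x_t)\,dt$. Itô's formula and $\mathbb E\Psi_\theta(X_0)=0$ give
$$\mathbb E\int_0^T\varsigma\,\big(\Lambda_\theta(X_t)\cdot U_t+\Gamma(X_t)\big)dt=-\mathbb EF_\theta(X).$$
Derivatives of $\Psi_\theta$ of order $i$ are $O(r^{2-i})$, so
$$|F_\theta(x)-F_\theta(y)|\le C(r^{-1}+\|y\|)\|x-y\| .$$
For each $\theta$, replacing $X$ by $X^\star$ therefore changes the expectation of $F_\theta$ by at most $C\varepsilon/r$. The nominal expectation is odd in $\theta$ and averages to zero. Hence $|\mathbb EF_\theta(X)|\le Cr^2/M$.

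Also $\mathbb E\int\varsigma\,\Gamma(X_t)\,dt\ge c_0r^2-Cr\varepsilon$. Put $\widehat\Lambda_t=\sum_k\hat\theta_k(t)\phi_k(X_t)$. Since $U$ is adapted, for large $M$ we obtain
$$\tfrac12c_0r^2\le\Big|\mathbb E\int_0^T\varsigma\,\widehat\Lambda_t\cdot U_t\,dt\Big|\le\big(\mathbb E\|\widehat\Lambda\|^2\big)^{1/2}\big(\mathbb E\|U\|^2\big)^{1/2}. \tag{12}$$

*Step 3: the path reveals little.* Let $A_k(t)=\int_0^t|\phi_k(X_s)|^2ds$. Then $\int_0^t\phi_k\cdot dY=\theta_kA_k+M_k$, where $M_k$ is a martingale with quadratic variation $A_k$. Thus $\hat\theta_k^2\le2M_k^2+2A_k$. The Cauchy–Schwarz and Burkholder–Davis–Gundy inequalities give
$$\mathbb E\|\widehat\Lambda\|^2=\sum_k\mathbb E\int\hat\theta_k^2\,dA_k\le C\sum_k\mathbb EA_k(T)^2\le Cr^4\iint\mathbb P\big(|X_t-X_s|\le\sqrt n\,r\big)\,ds\,dt .$$
For each $\theta$, couple $X$ optimally with $X^\star$. By Markov's inequality and Lemma A.2, the double integral is at most
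$$\iint\mathbb P\big(|X^\star_t-X^\star_s|\le(\sqrt n+2)r\big)\,ds\,dt+2T\varepsilon^2/r^2\le Cr^2 .$$
So $\mathbb E\|\widehat\Lambda\|^2\le Cr^6$, and (12) gives $\mathbb E\|U\|^2\ge cr^{-2}$. This is an average over $\theta$, so it holds for some $\theta$. ∎

**Proposition 4.4 (Diffusion uncertainty).** Let $Y=\sigma W$ with a constant $\sigma>1$. If $\mathsf W_{\rm path}(X,X^\star)\le\varepsilon$ and $\varepsilon$ is small, then $\mathcal E\ge c\,\varepsilon^{-2}$.

*Proof.* We may assume $\mathcal E<\infty$. Apply Lemma 4.1 to $U/\sigma$. Its spectrum satisfies $\sigma\sqrt{\Phi(\nu)}=\|\Xi_\nu(X)\|_{L_2}$. Plancherel's theorem, applied to (10) under an optimal coupling, gives
$$\int_\Omega^{2\Omega}\big(\sigma\sqrt\Phi-1\big)^2d\nu\le C\Omega^2\varepsilon^2\qquad(\Omega\ge1).$$
Take $\Omega=c\,\varepsilon^{-2}$. Then $\sqrt\Phi\le(1+\sigma)/(2\sigma)<1$ on at least half of $[\Omega,2\Omega]$. On that set, the integrand of (9) is at least $\Phi-1-\log\Phi\ge c$. ∎

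A held input is visible between the sampling instants. A small radius therefore bounds its energy from *above*.

**Lemma 4.5 (Held inputs).** Consider a solution of finite energy with a small hold period $h>0$.

(a) If $\Sigma=0$, $|\Lambda|\le r\le1$ and $\mathsf W_{\rm path}(X,X^\star)\le\varepsilon\le\sqrt h$, then $\mathcal E\le C(\varepsilon h^{-3/2}+rh^{-1/2})$.

(b) If $Y=\sigma W$ with $\sigma>1$, then $\mathsf W_{\rm path}(X,X^\star)\ge c\sqrt h$.

(c) If $Y=W$ and $\mathsf W_{\rm tube}(X,X^\star)\le\varepsilon\le1$, then $\mathcal E\le C(\varepsilon h^{-2}+h^{-1/2})$.

*Proof.* Let $e_k(t)=\sqrt{2/h}\,\sin(\pi(t-kh)/h)$ on the $k$th interval. As in (10), the vector $\Xi=(\int e_k\,dZ)_k$ is a $C/h$-Lipschitz function of the path. Its nominal $L_2$ norm is $\sqrt{mT/h}$. Moreover,
$$\int e_k\,dZ=\frac{\sqrt{8h}}\pi\,U_k+\int e_k\,dY,$$
and $U_k$ is independent of $\int e_k\,dW$.

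In case (a), the vector $(\int e_k\Lambda\,dt)_k$ has norm at most $r\sqrt T$. Hence
$$\frac8{\pi^2}\mathcal E+\frac{mT}h\le\Big(\sqrt{mT/h}+C\varepsilon/h+r\sqrt T\Big)^2,$$
which proves (a). In case (b), $\|\Xi\|_{L_2}\ge\sigma\sqrt{mT/h}$. So $(\sigma-1)\sqrt{mT/h}\le C\,\mathsf W_{\rm path}/h$, which proves (b).

For (c), put $v_k=GU_k+f(kh,X_{kh})$ and
$$P_k(s)=\|X_{kh}+sv_k\|_{L_2}^2+s\,(|G|^2+|K|^2),\qquad0\le s\le h .$$
By Gronwall's inequality, $\sqrt{P_k(s)}$ differs from $\|X_{kh+s}\|_{L_2}$ by at most $C(h^2\|v_k\|_{L_2}+h^{3/2})$. Define $P_k^\star$ in the same way from $X^\star$. Its coefficients are bounded.

With $\mathsf w(t)=\mathsf W_2(X_t,X_t^\star)$, we get
$$|P_k-P_k^\star|\le C(d_k+d_k^2),\qquad d_k(s)=\mathsf w(kh+s)+h^2\|v_k\|_{L_2}+h^{3/2}.$$
For a quadratic polynomial on $[0,h]$, both the constant term and $h^2$ times the leading coefficient are bounded by $C$ times the mean absolute value. Let $m_k$ be the mean of $\mathsf w+\mathsf w^2+h^{3/2}$ on the $k$th interval. Then
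$$h^2\|v_k\|_{L_2}^2\le C\big(m_k+h^2\|v_k\|_{L_2}+h^4\|v_k\|_{L_2}^2\big).$$
For small $h$ the last two terms can be absorbed, which gives $h^2\|v_k\|^2_{L_2}\le Cm_k$. The constant term then gives $\|X_{kh}\|^2_{L_2}\le C(1+m_k)$. So $h^2\|U_k\|_{L_2}^2\le Cm_k$, and summing over $k$ proves (c). ∎

### 4.2 Performance Analysis: The Two Controllers

**Proposition 4.6.** With the parameters (8), Controller A is admissible for $\mathcal S_\beta$. As $\varepsilon\downarrow0$, its path radius is at most $(1+o(1))\varepsilon$, and its energy is at most $(1+o(1))\frac{2\gamma T}\pi\sum_j\omega_j$.

*Proof.* Here $Y=W+\mathcal I\Lambda$ does not depend on $X$, so the closed loop has a unique solution. The controller is linear, and we treat the noise and the signal separately.

*Noise.* On $L^2(-\delta,T)$, define
$$(\mathsf H_i\varphi)(t)=\tilde t^{\,-i-1}\int_{-\delta}^t\tilde s^{\,i}\varphi(s)\,ds,\qquad\mathsf T_i=I-(2i+1)\mathsf H_i .$$
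These operators are bounded by Hardy's inequality. Comparing kernels gives $(2i+1)\mathsf H_i\mathsf H_i^*=\mathsf H_i+\mathsf H_i^*$, that is, $\mathsf T_i\mathsf T_i^*=I$. Hence each step of (4) maps Brownian motion to Brownian motion.

The drift added in step $i$ has variance $(2i+1)/\tilde t$ in each coordinate. The start-up stage therefore uses energy $O(\log(1/\delta))$ on $[0,T]$.

In (6), white noise is mapped to Gaussian noise of spectral density $s_j^2+(1-s_j^2)=1$. So the noise part of $Z$ is a Brownian motion $B$, independent of $(X_0,V)$. The input added in (6) has variance
$$\frac1{2\pi}\int\big(|1-S_j|^2+1-|S_j|^2\big)\,d\nu=\frac1\pi\int\operatorname{Re}\big(1-S_j(i\nu)\big)\,d\nu=\kappa_j .$$
The last equality follows from (5) and the Poisson formula at $z=x\to\infty$.

*Signal.* Extend $\Lambda$ by zero to negative times. Put $\mathsf T=\mathsf T_{\beta-1}\cdots\mathsf T_0$ and $S=\operatorname{diag}(S_j)$. Then $GZ=GB+D$ with $D=G\mathcal IS\mathsf T\Lambda$.

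The signal part of $U$ is $(S\mathsf T-I)\Lambda$, whose norm is at most $2\|\Lambda\|$. The total energy is thus at most
$$\Big(\big(T\textstyle\sum_j\kappa_j\big)^{1/2}+C\sqrt{\log(1/\varepsilon)}\Big)^2,$$
which gives the stated bound by (5).

To estimate $D$, let $\pi_0$ be the Taylor polynomial of $\Lambda$ at $0$, of degree less than $\beta$. On $(-\delta,T)$ write
$$\Lambda=\Lambda_0+\pi_0-\pi_0\mathbf 1_{(-\delta,0)} .$$
Then $\Lambda_0\in H^\beta(-\delta,T)$ vanishes on $(-\delta,0]$, and $\|\Lambda_0^{(\beta)}\|\le L$.

Since $\mathsf T_i\tilde t^{\,k}=\frac{k-i}{k+i+1}\tilde t^{\,k}$, we have $\mathsf T\pi_0=0$. The last term has norm $O(\sqrt\delta)$.

A change of variables shows that $(\mathsf H_i\varphi)^{(\beta)}=\mathsf H_{i+\beta}\varphi^{(\beta)}$. The operator $I-(2i+1)\mathsf H_{i+\beta}$ is a convex combination of $I$ and $\mathsf T_{i+\beta}$, so it is a contraction. Therefore $\mathsf T\Lambda_0=\mathcal I^\beta\varphi$ with $\|\varphi\|\le L$.

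Since $S_j$ is outer, in the right half-plane we have $|S_j(z)z^{-\gamma}|\le\omega_j^{-\gamma}$ and $|S_j(z)z^{-\gamma-1}|\le\omega_j^{-\gamma-1/2}$. By (8), uniformly over $\mathcal S_\beta$,
$$\|D\|\le\varepsilon+C\varepsilon^2,\qquad\|\mathcal ID\|=o(\varepsilon).$$
Hence $\sup|\mathcal ID|^2\le2\|D\|\,\|\mathcal ID\|=o(\varepsilon^2)$. For each fixed $\tau$, the projection $P_\tau$ of Lemma A.1 therefore satisfies $\|P_\tau D\|=o(\varepsilon)$. That lemma bounds the path radius by $(1+C\sqrt\tau+o(1))\varepsilon$, and $\tau$ is arbitrarily small. ∎

**Proposition 4.7.** Let $h$ be small and $1\le\omega\le1/h$. Controller B is admissible for $\mathcal D$, with energy at most $C\omega$. Its path radius is at most $C\omega^{-1/2}$ over $\mathcal D$, and at most $C(\omega^{-3/2}+\omega h^{3/2})$ over $\mathcal L$. Under Assumption 2, over $\mathcal L$ and for every $t\in[0,T]$,
$$\mathsf W_2(X_t,X^\star_t)\le C\big(\omega^{-3/2}+\omega^{-1}e^{-\omega t/4}+\omega h^2\big). \tag{13}$$

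*Proof.* On each hold interval, (1) has continuous coefficients of linear growth. Weak solutions can therefore be constructed interval by interval, and every solution has bounded second moments on $[0,T]$.

*Step 1: decomposition.* Put $\Upsilon=Y-W$, extended by zero to negative times. Let $\bar\Upsilon$ be its linear interpolation on the grid, and let $\lambda_k=y_k-w_k$. Write $S=1+\sum_{i\ge1}s_iq^i$. By (7), the increments of $Z$ are
$$(Qb)_k+\eta\,b_{-1}\mathbf 1_{k=0}+(S\lambda)_k .$$

Let $B$ have grid increments $b_k$ and, inside each interval, the same Brownian bridge as $W$. The bridges are independent of $b$, so $B$ is a Brownian motion independent of $(X_0,V)$. Let $\zeta$ be piecewise linear, with $\zeta_0=0$ and $\zeta_{kh}=b_{k-1}$ for $k\ge1$. Then
$$Z=B+\eta\zeta+R,\qquad R_t=\Upsilon_t+\sum_{i\ge1}s_i\bar\Upsilon_{t-ih}. \tag{14}$$

*Step 2: moments and energy.* The coefficients of $(1-q)/(1-\alpha q)$ have $\ell^1$ norm $2$, so $\sum|s_i|\le8$. Hence
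$$\|R_t\|^2_{L_2}\le C\sup_{s\le t}\|\Upsilon_s\|^2_{L_2}\le C\int_0^t\big(1+\|X_s\|_{L_2}^2\big)ds .$$
By (3) and Gronwall's inequality, $\|X_t\|_{L_2}\le C$. It follows that $\Upsilon$, $\bar\Upsilon$, $R$ and $X$ have increments of $L_2$ norm at most $C|t-s|^{1/2}$.

The variable $((S-1)w+QN)_k=(Qb)_k-w_k$ is independent of $w_k$. Its variance in each coordinate is therefore
$$h\big((1+\eta)^2+\eta^2-1\big)\le4\eta h .$$
In particular $\sum s_i^2\le4\eta$. The drift part of $\lambda_k$ has $L_2$ norm $O(h)$, and the martingale parts are orthogonal with variance $O(h)$. So (7) gives $\mathbb E|U_k|^2\le C\omega$.

*Step 3: the residual.* At the grid points,
$$R_{kh}=\alpha\,\big(Q(\varkappa*\lambda)\big)_{k-1},\qquad\sum_{i\ge0}\varkappa_iq^i=\frac{1-q}{(1-\alpha q)^2}.$$
Here $\varkappa_i=\alpha^i(1-i\eta)$. Thus $\sum\varkappa_i=0$ and $|\varkappa_i|\le Ce^{-i\eta/4}$. Between grid points, $R$ differs from its linear interpolation by $\Upsilon-\bar\Upsilon$.

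Over $\mathcal L$, Step 2 gives $\|\lambda_{k-i}-\lambda_k\|_{L_2}\le Ch\sqrt{ih}$ for $i\le k$. For $i>k$ this norm is at most $Ch$. Also $\|\Upsilon_t-\bar\Upsilon_t\|_{L_2}\le Ch^{3/2}$. Writing $(\varkappa*\lambda)_k=\sum_i\varkappa_i(\lambda_{k-i}-\lambda_k)$, we obtain
$$\|R_t\|_{L_2}\le C\big(\omega^{-3/2}+\omega^{-1}e^{-\omega t/4}\big). \tag{15}$$
Over $\mathcal D$, the martingale parts add at most $C(h\sum\varkappa_i^2)^{1/2}+C\sqrt h\le C\omega^{-1/2}$.

Drive $X^\star$ by $(X_0,B,V)$. By (3), (14) and Gronwall's inequality, $\|X-X^\star\|\le C\|\eta\zeta+R\|$. Since $\|\eta\zeta_t\|_{L_2}\le C\omega h^{3/2}\le C\omega^{-1/2}$, both path bounds follow.

*Step 4: marginal laws.* Let $X'$ solve (3) with $Z$ replaced by $B+\eta\zeta$. By Gronwall's inequality, $\|X_t-X'_t\|_{L_2}$ obeys the bound in (15). It remains to compare $X_t'$ with $X^\star_t$.

Write $\zeta=\sum_kb_k\varphi_k$, where $\varphi_k$ is the hat function on $[kh,(k+2)h]$. Let $J_s=\nabla f(s,X^\star_s)$. Then
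$$\mathcal I(JG\zeta)_t=\sum_kJ_{kh}Gb_k\int_0^t\varphi_k\,ds+\sum_k\int_0^t(J_s-J_{kh})Gb_k\,\varphi_k\,ds .$$
The terms of the first sum are orthogonal, and each has $L_2$ norm $O(h^{3/2})$.

In the second sum, $|J_s-J_{kh}|$ is at most $Ch(1+|X^\star_{kh}|)$ plus $C$ times the oscillation of $(B,V)$ on $[kh,(k+2)h]$. That oscillation and $b_k$ are independent of $X_{kh}^\star$, so each term has $L_2$ norm $O(h^2)$.

Both sums are thus $O(h)$ in $L_2$, and Lemma A.1 gives
$$\|X'_t-X^\star_t-\eta G\zeta_t\|_{L_2}\le C\eta h .$$

Now let $t\in[kh,(k+1)h]$ and $s=(k-1)^+h$. Put
$$\xi=X_s^\star+(t-s)f(s,X^\star_s),\qquad\mathcal N_0=G(B_t-B_s)+K(V_t-V_s),\qquad\mathcal N_1=\mathcal N_0+\eta G\zeta_t .$$
Then $\|X^\star_t-\xi-\mathcal N_0\|_{L_2}\le Ch^{3/2}$. The vectors $\mathcal N_0,\mathcal N_1$ are centered Gaussian and independent of $\xi$, and their covariances differ by $O(\eta h)$.

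Lemma A.3 gives $\mathsf W_2(\xi+\mathcal N_0,\xi+\mathcal N_1)\le C\eta h$. Since $\eta h=\omega h^2$ and $h^{3/2}\le\omega^{-3/2}$, this proves (13). ∎

Let $X^\Lambda$ denote the solution with $U=0$. The *uncontrolled ambiguity set* is
$$\mathfrak A=\{\operatorname{Law}(X^\Lambda):\Lambda\in\mathcal S_\beta\}.$$
Let $H(\varepsilon)$ be the logarithm of the least number of $\mathsf W_{\rm path}$-balls of radius $\varepsilon$, centered in $\mathfrak A$, that cover $\mathfrak A$.

**Lemma 4.8.** With $\gamma=\beta+1$ and $\omega_j$ as in (8), we have $H(\varepsilon)\sim\frac{\gamma T}\pi\sum_j\omega_j$.

*Proof.* We use the following fact [20, Theorem 2 and equation (8)]. Suppose an ellipsoid in Hilbert space has $M(\varepsilon)\sim c\,\varepsilon^{-1/\gamma}$ semi-axes of length at least $\varepsilon$. Then its $\varepsilon$-entropy is asymptotic to $\gamma M(\varepsilon)$.

The convex set $\mathcal K=\{G\mathcal I\Lambda:\Lambda\in\mathcal S_\beta\}$ is the sum of a bounded finite-dimensional set and the ellipsoid $\{G\mathcal I^\gamma\varphi:\|\varphi\|\le L\}$. Up to an operator of finite rank, $\mathcal I$ multiplies $e^{2\pi ikt/T}$ by $T/(2\pi ik)$. So this ellipsoid has $M(\varepsilon)\sim\frac T\pi\sum_j\omega_j$, and the entropy of $\mathcal K$ has the stated asymptotics.

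To transfer this to $\mathfrak A$, fix $\tau$ and let $D=G\mathcal I(\Lambda-\Lambda')$. We claim that
$$\frac{\|(I-P_\tau)D\|}{1+C\tau}\le\mathsf W_{\rm path}(X^\Lambda,X^{\Lambda'})\le\big(1+C\sqrt\tau+C\|D\|\big)\|D\|+C\|P_\tau D\|. \tag{16}$$
The right inequality is Lemma A.1. For the left one, note that $\mathbb EX^\Lambda-\mathbb EX^{\Lambda'}=D+\mathcal Id$ with $\|d\|\le C\,\mathsf W_{\rm path}$. This difference of means has norm at most $\mathsf W_{\rm path}$, and $\|(I-P_\tau)\mathcal Id\|\le\tau\|d\|$.

Since $P_\tau$ has finite rank, $\mathcal K$ can be cut into $\varepsilon^{-O(1)}$ closed convex pieces whose images under $P_\tau$ have diameter at most $\varepsilon^2$. Project the centers of an $\varepsilon$-cover of $\mathcal K$ onto each piece. By (16), we obtain a cover of $\mathfrak A$ of radius $(1+C\sqrt\tau+o(1))\varepsilon$.

Conversely, an $\varepsilon$-cover of $\mathfrak A$ and an $\varepsilon^2$-cover of $P_\tau\mathcal K$ give a cover of $\mathcal K$ of radius $(1+C\tau+o(1))\varepsilon$. In both directions the entropy changes by $O(\log(1/\varepsilon))$. Let $\varepsilon\to0$ and then $\tau\to0$. ∎

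We can now state the main results.

**Theorem 4.9 (Energy–entropy law).** Let Assumption 1 hold, let $\beta\ge1$ be an integer, and put $\gamma=\beta+1$. Then, as $\varepsilon\downarrow0$,
$$E_{\rm path}(\mathcal S_\beta;\varepsilon)\ \sim\ 2H(\varepsilon)\ \sim\ \frac{2\gamma T}\pi\sum_{j=1}^m\Big(\frac{g_jL}\varepsilon\Big)^{1/\gamma}.$$
For the tube,
$$\frac{2\gamma}{2\gamma+1}-o(1)\ \le\ \frac{E_{\rm tube}(\mathcal S_\beta;\varepsilon)}{2H(\varepsilon)}\ \le\ 1+o(1).$$

*Proof.* The $\beta$th derivatives of $\chi\cos\nu t$ and $\chi\sin\nu t$ have norm $(2^{-1/2}+o(1))\nu^\beta$. So Proposition 4.2 applies with $\ell=L$. Sum its bounds over $j$, and use
$$\mathcal E\ge\frac{\sum_j\mathbb E\|\chi U^j\|^2}{\max\chi^2}.$$
Since $\max\chi^2$ can be arbitrarily close to $1/T$, Lemma 4.8 gives both lower bounds.

For the upper bounds, apply Proposition 4.6 with $(1-a)\varepsilon$ in place of $\varepsilon$. Let $\varepsilon\downarrow0$ and then $a\downarrow0$. ∎

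**Theorem 4.10 (Optimal radii).** Let Assumption 1 hold. There are $E_0,h_0>0$ such that the following hold uniformly for $E\ge E_0$ and hold periods $0\le h\le h_0$.

(a) $\rho_{\rm path}(\mathcal L;E,h)\asymp E^{-3/2}+h^{9/10}$.

(b) Under Assumption 2, $\rho_{\rm tube}(\mathcal L;E,h)\asymp E^{-3/2}+h^{6/5}$.

(c) If $\operatorname{rank}[G\ K]\ge3$, then $\rho_{\rm path}(\mathcal L_0;E,h)\asymp E^{-3/2}+h^{9/10}$.

(d) $\rho_{\rm path}(\mathcal D;E,h)\asymp E^{-1/2}+h^{1/2}$.

*Proof.* The upper bounds follow from Proposition 4.7 with the parameters of Section 3.2. The transient in (13) has $L^2(0,T)$ norm $O(\omega^{-3/2})$. When $h=0$, use $\omega=cE$ and a sufficiently small period.

For the lower bounds, let an admissible controller have radius at most $\varepsilon$. We may assume that $\varepsilon$ is small, and in the bounds involving $h$ that $\varepsilon\le\sqrt h$.

(a), (b). Proposition 4.2 applies to $\mathcal L$ with $\beta=1/2$ and a small $\ell$. So the energy at zero uncertainty is at least $c\,\varepsilon^{-2/3}$, and $\varepsilon\ge cE^{-3/2}$.

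For the path radius, Lemma 4.5(a) with $r=0$ gives $\varepsilon^{-2/3}\le C\varepsilon h^{-3/2}$. Hence $\varepsilon\ge ch^{9/10}$. For the tube radius, Lemma 4.5(c) gives $\varepsilon^{-2/3}\le C(\varepsilon h^{-2}+h^{-1/2})$. Hence $\varepsilon\ge ch^{6/5}$.

(c). Proposition 4.3 gives $\varepsilon\ge cE^{-3/2}$. For the drift found there, Lemma 4.5(a) gives
$$\varepsilon^{-2/3}\le C\big(\varepsilon h^{-3/2}+\varepsilon^{1/3}h^{-1/2}\big),$$
so $\varepsilon\ge ch^{9/10}$.

(d). The class $\mathcal D$ contains the plant $Y=\sigma W$ for some $\sigma>1$. Apply Proposition 4.4 and Lemma 4.5(b). ∎

### 4.3 Discussion

*The cost is paid even when the model is correct.* Proposition 4.2 bounds the energy spent at zero uncertainty. For the plant $dX=(f+u+\Lambda)dt+\sigma\,dW$, Theorem 4.9 says that a path-space certificate of radius $\varepsilon$ costs $\mathbb E\|u\|^2\sim2\sigma^2H(\varepsilon)$.

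*A rational filter is nearly optimal.* For $\beta=1$, the proof of Proposition 4.6 also applies to
$$S_j(z)=\frac{z^3}{(z^2+\sqrt2\,\omega_jz+\omega_j^2)(z+\sqrt{\omega_j})},$$
with injected spectrum $1-|S_j|^2$. Now $\kappa_j=\sqrt2\,\omega_j+\sqrt{\omega_j}$. The energy is asymptotically within a factor $\pi\sqrt2/4\approx1.11$ of the minimum.

*Square-root rates.* On path space, diffusion uncertainty forces square-root rates like those in the design conditions of [1]. Drift uncertainty alone does not. Under a hold, the tube can be smaller than the path-space ball by a power of $h$. By (13), the tube bound for Controller B holds at every time $t\ge2\omega^{-1}\log\omega$.

*Limitations.* The exact constant for the tube is not determined: Theorem 4.9 locates it within a factor $5/4$. We have not determined the tube rates for $\mathcal L_0$ and $\mathcal D$, or the rate for $\mathcal L_0$ when the noise has rank one or two. State-dependent nominal diffusion and unmatched uncertainty are not covered. We assume no stability of $f$, and our constants depend on $T$.

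## 5 Conclusion

For matched Sobolev disturbances and additive nominal noise, shrinking a path-space ambiguity set costs asymptotically two units of control energy per unit of metric entropy. For the state-dependent classes of Theorem 4.10, we found the optimal dependence of the radius on the energy and the hold period. In each case a predictor, a linear filter and a Gaussian noise source attain the limit, exactly in the first setting and up to constants in the second.

## Appendix A: Technical Results

For $T/\tau\in\mathbb N$, let $P_\tau$ be the orthogonal projection in $L^2(0,T)$ onto the functions that are constant on each interval $[k\tau,(k+1)\tau)$.

**Lemma A.1.** Let $\Theta$ and $D$ be continuous processes, and suppose
$$\bar X=\Theta+\mathcal If(\cdot,\bar X),\qquad X=\Theta+\mathcal If(\cdot,X)+D .$$
With $J_t=\nabla f(t,\bar X_t)$,
$$\sup_t\|X_t-\bar X_t-D_t\|_{L_2}\le C\sup_t\|\mathcal I(JD)_t\|_{L_2}+C\big(\mathbb E\|D\|^4\big)^{1/2}.$$
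If moreover $D$ is deterministic and $\|\bar X_t-\bar X_s\|_{L_2}\le C|t-s|^{1/2}$, then
$$\big(\mathbb E\|X-\bar X\|^2\big)^{1/2}\le\big(1+C\sqrt\tau+C\|D\|\big)\|D\|+C\|P_\tau D\| .$$

*Proof.* Let $e=X-\bar X-D$. Since $f$ and $\nabla f$ are Lipschitz,
$$|e_t|\le C\int_0^t|e_s|\,ds+|\mathcal I(JD)_t|+C\|D\|^2 .$$
Gronwall's inequality gives the first claim.

For the second, let $J^\tau$ equal $J$ at the left endpoint of each interval. Then $\mathbb E\|J-J^\tau\|^2\le C\tau$. On complete intervals, $J^\tau D$ and $J^\tau P_\tau D$ have the same integral. The remaining incomplete interval contributes at most $C\sqrt\tau\|D\|$. Hence $\|\mathcal I(JD)_t\|_{L_2}\le C\sqrt\tau\|D\|+C\|P_\tau D\|$, and the first claim applies. ∎

**Lemma A.2.** If $p=[G\ K]$ has rank at least $3$, then for $0<r\le1$,
$$\int_0^T\!\!\int_0^T\mathbb P\big(|X^\star_t-X^\star_s|\le r\big)\,ds\,dt\le Cr^2 .$$

*Proof.* Let $s<t$ and $u=(t-s)\wedge u_0$, where $u_0$ is a small constant. Condition on the past up to time $t-u$ and on the Brownian bridge of $\bar W$ over $[t-u,t]$. Then $X_t^\star$ is a function of the increment $z=\bar W_t-\bar W_{t-u}$, whose conditional law is $\mathcal N(0,uI)$.

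By Gronwall's inequality,
$$|X^\star_t(z)-X^\star_t(z')-p(z-z')|\le Cu\,|p(z-z')|\le\tfrac12|p(z-z')| .$$
The event $|X^\star_t-X^\star_s|\le r$ therefore confines $pz$ to a set of diameter at most $4r$. Its probability is at most $1\wedge C(r/\sqrt u)^3$. Integrate this bound over $s$ and $t$. ∎

**Lemma A.3.** Let Assumption 2 hold. Let $\xi=X^\star_s+u\,f(s,X^\star_s)$ with $u\ge0$ small. Let $\mathcal N_0,\mathcal N_1$ be centered Gaussian vectors, independent of $\xi$, with covariances $\Gamma_0,\Gamma_1$. Then
$$\mathsf W_2(\xi+\mathcal N_0,\xi+\mathcal N_1)\le C|\Gamma_1-\Gamma_0| .$$

*Proof.* Given the driving noise, $\xi=\varphi(X_0^\star)$ for a diffeomorphism $\varphi$. Because the noise is additive, $\nabla\varphi$, its inverse and its Lipschitz constant have deterministic bounds.

If $\varrho$ is the density of $\xi_0$, the conditional score of $\xi$ is
$$(\nabla\varphi)^{-\top}\big(\nabla\log\varrho-\nabla\log\det\nabla\varphi\big),$$
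evaluated at $X^\star_0$. So the conditional Fisher information is at most $C$. Fisher information is convex under mixing. The same bound therefore holds for $\xi$, and for $\xi$ plus any independent vector.

For $a\in[0,1]$, let $\varrho_a$ be the density of $\xi$ plus an independent centered Gaussian vector of covariance $(1-a)\Gamma_0+a\Gamma_1$. Then
$$\partial_a\varrho_a+\operatorname{div}(\varrho_av_a)=0,\qquad v_a=-\tfrac12(\Gamma_1-\Gamma_0)\nabla\log\varrho_a .$$
A solution of the continuity equation satisfies $\mathsf W_2(\varrho_0,\varrho_1)\le\int_0^1\|v_a\|_{L^2(\varrho_a)}\,da$ [21, Theorem 8.3.1]. The Fisher information bound completes the proof. ∎
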